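\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator*{\avg}{avg}

\title{The Limits of Learning a Metropolis--Hastings Proposal Mean\\ under Laplace and Related Non-Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement Learning Metropolis--Hastings was introduced with a proposal that adds Laplace noise to a learned function of the current state.
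We determine, up to logarithms, how this proposal scales with the dimension $d$ when that function is an arbitrary measurable map.
On any well-conditioned log-concave target, the acceptance rate can stay bounded away from zero only if the noise variance is at most $\mathrm{polylog}(d)/d$.
Consequently, a policy whose acceptance rate is bounded away from zero, or whose expected reward is at least that of a tuned random walk, has spectral gap at most $\mathrm{polylog}(d)/d$.
The random walk itself attains order $1/d$.
For noise scales below a fixed constant, the same holds for i.i.d.\ noise from any symmetric, smooth, strongly log-concave density other than the Gaussian.
Within these classes, Gaussian noise is therefore the only noise for which a proposal mean can improve the random walk scaling exponent, with or without gradients.
\end{abstract}

\section{Introduction}

Many Markov chain Monte Carlo (MCMC) algorithms propose a new state by evaluating a map $\phi$ at the current state and adding noise.
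The identity map gives the random walk, whose noise variance must be of order $1/d$ in dimension $d$.
A gradient step with Gaussian noise gives the Metropolis-adjusted Langevin algorithm (MALA), which tolerates much more noise.
It is natural to hope that a well-chosen map will always bring such a gain, and that this map can be learned.

\citet{wang2024} made the learning task precise in a framework called \emph{Reinforcement Learning Metropolis--Hastings} (RLMH).
In the sampler that they analysed and tested, $\phi$ is a neural network and the noise is Laplace, a choice for which they could prove ergodicity.
This sampler performed well in low dimension and poorly on their highest-dimensional tasks, which they attributed to the absence of gradient information.
Yet a network can represent a gradient step, and much else besides.
This leaves a basic question open: does the class of policies that RLMH searches contain any that scale better than the random walk?

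This paper shows that, on well-conditioned log-concave targets, none does while keeping a non-vanishing acceptance rate or a competitive reward.
The obstruction is the shape of the noise.
Section~\ref{sec:methods} fixes the setting, which covers Laplace noise and a class of smooth symmetric noises.
Section~\ref{sec:theory} bounds the acceptance probability uniformly over all measurable maps $\phi$, and deduces bounds on mixing that the random walk matches up to logarithms.
Since $\phi$ may depend on the target in any way, the results apply whatever the architecture, the training algorithm or the training budget.

\subsection{Related Work}

We first recall what is known for specific proposals, and then turn to results that hold for a whole class.

\subsubsection{Optimal Scaling}

On smooth product targets, the optimal noise variance has order $d^{-1}$ for the random walk \citep{roberts1997} and $d^{-1/3}$ for MALA \citep{roberts1998}.
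A state-dependent covariance raises this to $d^{-1/5}$ \citep{durmus2017}; see \citet{dobson2026} for a recent general treatment.
On well-conditioned log-concave targets, the random walk has spectral gap of order $1/d$ \citep{andrieu2024}, while MALA mixes from a warm start in $\sqrt d$ steps, up to logarithms \citep{chewi2021,wu2022}.
Non-Gaussian noise can reach the exponent of MALA if the gradient is used to \emph{skew} the noise, as in the Barker proposal \citep{livingstone2022,vogrinc2023}.
These analyses start from a formula for the proposal, which is not available when $\phi$ is learned.

\subsubsection{Bounds for Arbitrary Proposal Means}

The closest result that we know is due to \citet{brown2022}.
It bounds the acceptance probability for any proposal mean by comparing the maximum of the proposal density with the target density.
This is informative when the noise is roughly as wide as the target, but not at the small scales studied here.
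\citet{pozza2026} showed that a Langevin mean built from a fixed fraction of the partial derivatives does not improve the random walk rate.
In a qualitative direction, \citet{weiss1975} showed that time-reversibility essentially forces a linear autoregression to be Gaussian.
Our main theorem is a quantitative, high-dimensional analogue for nonlinear maps.

The proof borrows several ideas.
Lemma~\ref{lem:overlap} is an overlap concentration bound of the kind used in Bayesian inference \citep{barbier2021}.
The use of order-$\sqrt d$ noise fluctuations to constrain arbitrary encodings was suggested by \citet{kochman2020}.
The centres in Appendix~\ref{app:main} are related to minimum Hellinger distance estimates \citep{beran1977}.
We also use the sequential coupling of \citet{marton1996} and the theorem of \citet{fkn2002} on nearly linear Boolean functions.

\section{Methods}
\label{sec:methods}

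Let $\mathcal{P}_\kappa(\R^d)$ be the set of densities $p\propto e^{-U}$ with $U\in C^2$ and $I\preceq\nabla^2U\preceq\kappa I$.
No product structure is assumed.
The Euclidean norm is denoted $|\cdot|$, and scalar functions act on vectors coordinatewise.

\subsection{$\phi$-Metropolis--Hastings with Additive Noise}

\begin{definition}[Noise types]
A density $k\propto e^{-\rho}$ on $\R$ is of \emph{type (L)} if $\rho(z)=|z|$.
It is of \emph{type (S)} if it is not Gaussian, $\rho$ is even and $C^2$, and $0<\inf\rho''\le\sup\rho''<\infty$.
\end{definition}

We also write $k$ for the $d$-fold product density, and we let $S=\rho'$.
Given a scale $\sigma>0$ and a measurable map $\phi:\R^d\to\R^d$, the chain \emph{$\phi$-MH} proposes
\[
 y=\phi(x)+\sigma\xi,\qquad \xi\sim k,
\]
from the state $x$, and accepts with probability
\[
 \alpha(x,y)=\min\left\{1,\frac{p(y)\,k((x-\phi(y))/\sigma)}{p(x)\,k((y-\phi(x))/\sigma)}\right\}.
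\]
Type (L) gives the proposal of \citet{wang2024}, written in coordinates in which their preconditioner $\Sigma$ is a multiple of the identity.
Thus $\kappa$ is the condition number after preconditioning.
The next example shows why Gaussian noise must be excluded.

\begin{example}[Gaussian noise]
\label{ex:gauss}
Let $k$ be standard Gaussian.
If $p$ is also standard Gaussian, then $\phi(x)=\sqrt{1-\sigma^2}\,x$ gives $\alpha\equiv1$ for every $\sigma\le1$.
For any $p\in\mathcal{P}_\kappa(\R^d)$, the map $\phi(x)=x-\sigma^2\nabla U(x)/2$ has stationary acceptance rate at least $1/2$ when $\sigma^2$ is a small multiple of $d^{-1/2}$ \citep[Proposition B.1]{qin2026}.
\end{example}

\subsection{Performance Criteria}

Let $X\sim p$ and let $Y$ be the proposal made from $X$.
The \emph{acceptance rate} and the \emph{expected reward} are
\[
 \bar\alpha=\E\,\alpha(X,Y),\qquad J(\phi)=\E\left[2\log|X-Y|+\log\alpha(X,Y)\right],
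\]
with $J(\phi)=-\infty$ if $\E\log\alpha=-\infty$.
The second of these is the objective maximised in \citet{wang2024}.
The \emph{spectral gap} is
\[
 \Gap=\inf_F\frac{\mathcal{E}(F)}{\mathrm{Var}_p(F)},\qquad \mathcal{E}(F)=\tfrac12\E\left[\alpha(X,Y)(F(X)-F(Y))^2\right],
\]
where the infimum is over non-constant $F\in L^2(p)$.

\section{Theoretical Assessment}
\label{sec:theory}

Throughout, $d\ge2$.
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ and $k$, and may change from line to line.
Wide Laplace noise is easily dealt with, since its tails are heavier than those of the target.

\begin{proposition}[Wide Laplace noise]
\label{prop:wide}
Let $p\in\mathcal{P}_\kappa(\R^d)$, let $k$ be of type (L), and let $\sigma\ge\sigma_0>0$.
There is $c=c(\sigma_0)>0$ such that, for every measurable $\phi$ and every $t\ge0$,
\[
 \bar\alpha\le2e^{-cd},\qquad \PP(\log\alpha(X,Y)\ge-t)\le2e^{t-cd}.
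\]
\end{proposition}

The proof is in Appendix~\ref{app:wide}.
Taking $\Sigma$ to be the target covariance, as \citet{wang2024} aim to do, corresponds to $\sigma$ of order one.
The noise must therefore shrink as $d$ grows, and our main result says how fast.
Write $\sigma_*=\min\{\sigma,1\}$.

\begin{theorem}[Acceptance for an arbitrary proposal mean]
\label{thm:main}
Let $p\in\mathcal{P}_\kappa(\R^d)$.
Suppose either that $k$ is of type (L) and $\sigma>0$, or that $k$ is of type (S) and $0<\sigma\le\sigma_0$, where $\sigma_0>0$ depends only on $\kappa$ and $k$.
Then, for every measurable $\phi$ and every $t\ge\log d$,
\[
 \PP\left(\log\alpha(X,Y)\ge-t\right)\le C\,t\,(\sigma_*^2d)^{-c}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}.
In particular, if $\sigma^2=d^{-\beta}$ with $0<\beta<1$, then $\bar\alpha\to0$ uniformly in $\phi$.
Some restriction on $\sigma$ is needed for type (S), because the noise distribution can equal the target, in which case a constant map samples exactly.

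To motivate the proof, rescale so that the noise has unit scale, and write the target as $e^{-V}$.
If the proposal were reversible, the law of $x$ given $y$ would be a translate of $k$.
Its score with respect to $y$ would then be a linear form in independent symmetric variables, and hence symmetric.
By Bayes' rule, the same score is $\nabla V(y)-S(\xi)$.
Unless $k$ is Gaussian, this has an asymmetry of order $\sigma$ in each coordinate, giving $\sigma d$ in total.
We show that, even if $\phi$ is rough and only a small fraction of proposals can be accepted, the error in this comparison is of order $\sqrt d$, up to a power of $t$ and of that fraction.

\begin{theorem}[Mixing of $\phi$-MH]
\label{thm:mix}
In the setting of Theorem~\ref{thm:main}, let $\phi$ be measurable and set
\[
 \Lambda=\min\left\{\bar\alpha^{-1}\log d,\ \log d+\max\{0,-J(\phi)\}\right\}.
\]
\begin{enumerate}
\itemsep0em
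\item \emph{(random walk barrier)} $\Gap\le C\Lambda^C/d$. Moreover, there is an initial density, bounded by $10p$, from which the chain is at total variation distance at least $1/2$ from $p$ at all times $n\le cd/\Lambda^C$.
\item \emph{(unconditional bound)} $\Gap\le Cd^{-c}$.
\item \emph{(sharpness)} The random walk $\phi(x)=x$ with $\sigma=d^{-1/2}$ has $\bar\alpha\ge c$, $J(\phi)\ge-C$ and $\Gap\ge c/d$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:mix}.
By part 3, every policy that the RLMH objective ranks above this random walk has $\Lambda\le C\log d$.
By part 1, such a policy has a spectral gap larger by at most a power of $\log d$.
This holds even for the standard Gaussian target, on which Gaussian noise yields independent samples (Example~\ref{ex:gauss}).

One might expect the acceptance rate in Theorem~\ref{thm:main} to decay exponentially in $\sigma^2d$, as it does for the random walk.
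For arbitrary maps this is false.

\begin{proposition}[Polynomial decay is unavoidable]
\label{prop:code}
Let $k$ be of type (S), and fix a sufficiently small $\sigma>0$.
There is $c=c(k,\sigma)>0$ such that, for all large $d$, some $p\in\mathcal{P}_2(\R^d)$ and some $\phi$ with finitely many values have $\bar\alpha\ge c/d$.
\end{proposition}

The proof, in Appendix~\ref{app:code}, takes $\phi$ to be the decoder of a random code.

\section{Discussion}

For Laplace noise, and for small noise of type (S), no proposal mean improves the random walk scaling exponent on a well-conditioned log-concave target.
Supplying gradients to the network does not help, since the resulting map is still measurable.
To go further, one must make the noise Gaussian, as in the later work of \citet{wang2025}, or leave this class of proposals in some other way, for example by letting the shape of the noise depend on the state.

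The results have three limitations.
First, the constants are not optimised, so nothing is claimed about the small dimensions in which RLMH has been successful.
Second, the sharp bound on the gap requires $\Lambda$ to be small.
We have not excluded a gap between $d^{-1}$ and $d^{-c}$ for a policy with a polynomially small acceptance rate and a very poor reward.
Third, the noise has a fixed scale and independent coordinates of type (L) or (S).
Asymmetric noise, heavy-tailed noise and state-dependent scales remain open.

\newpage
\appendix
\section*{Appendices}

\section{Proofs}

The results are proved in the order in which they were stated, and auxiliary lemmas are collected in Appendix~\ref{app:aux}.
We write $A\lesssim B$ for $A\le CB$, and translate $p$ to have mean zero, so that $|\nabla U(0)|\lesssim\sqrt d$.
We use the following standard properties of $p\in\mathcal{P}_\kappa(\R^d)$: Gaussian concentration of Lipschitz functions; the moment inequality $\|F-\E F\|_{L^m}\lesssim m\|\nabla F\|_{L^m}$ for $m\ge2$; Talagrand's inequality $W_2^2(\cdot,p)\le2\,\mathrm{KL}(\cdot\|p)$; and $\kappa^{-1}I\preceq\mathrm{Cov}(p)\preceq I$.

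\subsection{Proof of Proposition~\ref{prop:wide}}
\label{app:wide}

Let $N(y)=\sum_i\min\{1,(|y_i|-R)_+\}$ and $b=\frac12e^{-(R+1)/\sigma_0}$.
Given $X$, the summands of $N(Y)$ are independent and have mean at least $b$.
Under $p$, the function $N$ is $\sqrt d$-Lipschitz and has mean at most $2de^{-R^2/2}$, which is below $bd/4$ for large $R$.
Hence $A=\{N\le bd/2\}$ satisfies $\PP(Y\in A)\le e^{-cd}$ and $p(A^c)\le e^{-cd}$.
The claims follow from $\bar\alpha\le\PP(Y\in A)+p(A^c)$ and $\PP(\log\alpha\ge-t)\le\PP(Y\in A)+e^tp(A^c)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Let $a=\PP(\log\alpha\ge-t)$.
By Proposition~\ref{prop:wide} we may assume $\sigma\le\sigma_0\le1$ for both types of noise.
We may also assume that $d$ is large, $t\le d$ and $a\ge d^{-1/2}$, since otherwise the bound is trivial.
It suffices to prove
\begin{equation}
 \sigma\sqrt d\le(Ct/a)^C. \label{eq:goal}
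\end{equation}

\subsubsection{Set-up}

Rescale space by $1/\sigma$, so that the noise has unit scale and $p\propto e^{-V}$ with $V(y)=U(\sigma y)$.
For a large constant $C'$, let $u(x)=\phi(x)$ if $\sigma|\phi(x)|\le C'\sqrt d$, and let $u(x)=0$ otherwise.
From now on, $\PP$ and $\E$ refer to $x\sim p$ and $y=u(x)+\xi$.
Then
\begin{equation}
 \|\nabla^2V\|_{\mathrm{op}}\le\kappa\sigma^2,\qquad |\nabla V(u(x))|\lesssim\sigma\sqrt d,\qquad |\nabla V(y)|\lesssim\sigma(\sqrt d+|\xi|). \label{eq:V}
\end{equation}
Let $\nu$ be the density of $y$, let $\mu_y$ be the density of $x$ given $y$, and let $k_v=k(\cdot-v)$.
Define
\[
 h=\log\frac{\nu}{p},\qquad L_v=\log\frac{\mu_y}{k_v},\qquad f=S(\xi)-\nabla V(y),\qquad \zeta=\nabla_y\log\mu_y(x)=-f-\nabla h,
\]
and let $\cH=\{|h|<4t\}$.
A \emph{test field} is a map $g(x,y)\in\R^d$ that is $B$-Lipschitz in $y$, for some $B\ge1$, and satisfies $|g|\lesssim\sqrt d+|\xi|$.
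For type (L) we also require $|g|_\infty\le3$.
We write $\cD g=\mathrm{div}_y\,g-g\cdot S(\xi)$.

The part of the event $\{\log\alpha\ge-t\}$ on which $u(x)\ne\phi(x)$ has probability at most
\[
 \PP(|\xi|>C'\sqrt d/2)+e^t\,p(\sigma|y|>C'\sqrt d/2)\lesssim1/d.
\]
Hence $\PP(L_{\phi(y)}+h\le t)\ge a-C/d$.
Also $\nu(h<-t)\le1/d$ and $\mu_y(L_{\phi(y)}+h\le t)\le e^{t-h}$.
So there is a set $\mathcal{Y}_0$ with $\nu(\mathcal{Y}_0)\ge a/4$ on which
\begin{equation}
 |h(y)|\le2t,\qquad \mu_y(L_{\phi(y)}\le2t)\ge a/2. \label{eq:Y0}
\end{equation}
Thus a part of $\mu_y$ resembles a translate of $k$.
The next step replaces the rough location $\phi(y)$ by one that can be differentiated.

\subsubsection{Centres}

For $T>1$ let
\[
 M_T(y,v)=\int e^{-L_v/T}\,\mathrm{d}\mu_y\in(0,1],\qquad Z_T(y)=\max_vM_T(y,v).
\]
The maximum exists because $M_T\to0$ as $|v|\to\infty$, locally uniformly in $y$.
By \eqref{eq:Y0}, $Z_T\ge a/4$ on $\mathcal{Y}_0$ whenever $T\ge4t$.

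Small constants $\delta_1\ll\delta\ll\delta_0$ are chosen in Lemma~\ref{lem:centres}, and $C_0$ is large in terms of them.
Consider the values $T=2^jC_0t/a$ for $0\le j<\lceil\delta_1^{-1}\log(4/a)\rceil$.
On $\mathcal{Y}_0$, the increments $\log(Z_{2T}/Z_T)$ sum to at most $\log(4/a)$.
We can therefore fix one $T$ with
\begin{equation}
 C_0t/a\le T\le(Ct/a)^C \label{eq:T}
\end{equation}
such that $\log(Z_{2T}/Z_T)\le\delta_1$ on a set $\mathcal{Y}_1\subset\mathcal{Y}_0$ with $\nu(\mathcal{Y}_1)\ge T^{-2}$.
Write
\[
 \epsilon=1/T,\quad M=M_T,\quad Z=Z_{2T},\quad \Delta=\log(Z/M),\quad Q=Q_{y,v}=M^{-1}e^{-\epsilon L_v}\mu_y,\quad \eta=x-v.
\]
We also need an odd function $\gamma$ with $\E_k[\gamma']=\E_k[\gamma S]=1$.
For type (S), take $\gamma=S/\E_k[S^2]$.
For type (L), take
\[
 \gamma(z)=\frac{w(z)+\lambda z}{\E_k|w|+\lambda},\qquad w(z)=\max\{-1,\min\{1,z/\tau\}\},
\]
where $\lambda$ is a small absolute constant and $\tau$ is a negative power of $T$, both chosen in Lemma~\ref{lem:rows}.
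In either case $\gamma'\ge c$ and $|\gamma(z)|\lesssim1+|z|$, uniformly in $\tau$.

A pair $(y,v)$ is called a \emph{centre} if
\[
 Z(y)>a/12,\qquad \Delta(y,v)<\delta,\qquad G(y,v):=\E_Q[\gamma(\eta)]=0.
\]
We repeatedly use the following consequence of Markov's inequality: for any function $F$ of $x$,
\begin{equation}
 F\le\log(Q/k_v)+\log\E_{k_v}[e^F]+\mathsf{E},\qquad\text{where }Q(\mathsf{E}>s)\le e^{-s}. \label{eq:transfer}
\end{equation}

\begin{lemma}[Existence and regularity of centres]
\label{lem:centres}
Each $y\in\mathcal{Y}_1$ has a centre with $\Delta\le\delta/4$, and each $y$ has at most $C/a$ centres.
At a centre, $\|(\partial_vG)^{-1}\|_{\mathrm{op}}\lesssim T$.
\end{lemma}

\begin{proof}
Let $B_1$ and $B_2$ be the unit balls of $\ell_1$ and $\ell_2$.
Let $\|\cdot\|$ be the norm whose unit ball is $\sqrt TB_2$ for type (S), and $\sqrt TB_2+TB_1$ for type (L).
It is monotone in the absolute values of the coordinates, and $|z|/(2T)\le\|z\|\le|z|$.
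Let $\|\cdot\|_*$ be its dual.

Suppose that $Z>a/12$ and $\Delta\le\theta$, where $\delta_1\le\theta\le1$.
Then $\E_Q[e^{\epsilon L_v/2}]=M_{2T}/M\le e^\theta$ and $Q(L_v<-s)\le e^{-s/2}/M$.
Together with \eqref{eq:T}, these show that $L_v$ and $\log(Q/k_v)$ have $L^2(Q)$ norm at most $C\sqrt\theta\,T$.
If $\|z\|_*\le1$, then $F=\pm c\,\theta^{1/4}Tz\cdot\gamma(\eta)$ has $\log\E_{k_v}[e^F]\lesssim\sqrt\theta\,T$.
If $\|z\|\le1$, then $F=\pm z\cdot S(\eta)$ has $\log\E_{k_v}[e^F]\lesssim T$.
So \eqref{eq:transfer} gives
\begin{equation}
 \|z\cdot\gamma(\eta)\|_{L^2(Q)}\lesssim\theta^{1/4}\|z\|_*,\qquad \|z\cdot S(\eta)\|_{L^2(Q)}\lesssim T\|z\|. \label{eq:linear}
\end{equation}
Now
\[
 \nabla_v\Delta=-\epsilon\,\E_Q[S(\eta)],\qquad \partial_vG=-\mathrm{diag}(\E_Q[\gamma'(\eta)])+\epsilon\,\mathrm{Cov}_Q(\gamma(\eta),S(\eta)).
\]
By \eqref{eq:linear}, in the norm $\|\cdot\|$ the function $\Delta(y,\cdot)$ has slope at most $C$, while $G$ and the covariance term have norm at most $C\theta^{1/4}$.
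Choose $\delta_0$ so that, when $\Delta\le\delta_0$, the covariance term has norm at most half of the lower bound $c$ on $\gamma'$.
This gives the bound on $(\partial_vG)^{-1}$.

There is then a constant $r_0\in(0,1)$ such that, if $\Delta(y,v_0)\le\delta_0/2$, we have $\Delta\le\delta_0$ on the ball $\|v-v_0\|\le r_0$.
For small $s>0$, the map $v\mapsto v+sG(y,v)$ is $(1-cs)$-Lipschitz on this ball.
Distinct centres over the same $y$ are therefore more than $r_0$ apart.
If $\Delta(y,v_0)\le\delta_1$, Banach's theorem gives a zero of $G$ within distance $C\delta_1^{1/4}$ of $v_0$.
There $\Delta\le\delta/4$, provided that $\delta_1$ is small in terms of $\delta$.

To count centres, let $A_v=\{|L_v|\le\delta^{1/4}T\}$.
At a centre $Q(A_v)\ge1/2$, so $\mu_y(A_v)\ge ca$.
The affinity $\int\sqrt{k\,k_z}$ is at most $e^{-c|z|^2}$ for type (S), and at most $\exp(-c\sum_j\min\{z_j^2,|z_j|\})$ for type (L).
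In both cases it is at most $e^{-cr_0^2T}$ when $\|z\|>r_0$.
For small $\delta$, distinct centres thus satisfy $\mu_y(A_v\cap A_{v'})\le e^{\delta^{1/4}T-cr_0^2T}\le e^{-cT}$.
Bonferroni's inequality and \eqref{eq:T} bound their number by $C/a$.
\end{proof}

The function $G$ is $C^1$ in $v$ and locally Lipschitz in $y$.
It is differentiable except, for type (L), on the countably many hyperplanes where some $y_i$ is an atom of $u_i(x)$.
By the implicit function theorem, the centres locally form Lipschitz branches $v(y)$, on which almost everywhere
\begin{equation}
 Dv=H^{-1}\E_Q[\gamma(\eta)\zeta^\top],\qquad H=\frac{\mathrm{diag}(\E_Q[\gamma'(\eta)])-\epsilon\,\E_Q[\gamma(\eta)S(\eta)^\top]}{1-\epsilon}. \label{eq:Dv}
\end{equation}
Let $\chi$ equal $1$ on $(-\infty,1/2]$, equal $0$ on $[1,\infty)$, and be linear in between.
With $n=\lceil\log d\rceil+2$, define
\[
 \Theta_0=\chi\Big(\frac{2\Delta}{\delta}\Big)\chi\Big(\frac{a}{8Z}\Big)\chi\Big(\frac{|h|}{4t}\Big),\qquad \Theta=\Theta_0^{2n},\qquad
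 \langle F\rangle=\int\nu(y)\sum_{v}\Theta M\,\E_Q[F]\,\mathrm{d}y,
\]
where the sum is over the centres of $y$.
The weight $\Theta$ vanishes near the end of each branch, so integration by parts in $y$ produces no boundary terms.
By Lemma~\ref{lem:centres},
\begin{equation}
 T^{-C}\le\langle1\rangle\le T^C. \label{eq:mass}
\end{equation}
Jensen's inequality gives $\|e^{-\epsilon L_v}\|_{L^m(\mu_y)}\le1$ for $m\le T$.
In particular,
\begin{equation}
 \langle|F|\rangle\le T^C\|1_\cH F\|_{L^2(\PP)}\qquad\text{for any function }F(x,y). \label{eq:L2}
\end{equation}

\subsubsection{Passing to independent coordinates}

A random variable defined at each centre is called \emph{moderate} if its $L^m$ norm under $Q$, or under $Q\otimes Q$, is at most $(mT)^C$ for all $m\ge1$.
Since $\E_Q[e^{\epsilon L_v}]=1/M$, the variable $\log(Q/k_v)$ is moderate.
If $\|F\|_{L^m(k_v)}\le(mT)^C$ for all $m$, then \eqref{eq:transfer}, applied to $c|F|^{1/C}/T$, shows that $F$ is moderate.
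By standard moment inequalities for independent variables, this covers $|\eta|_\infty$.
It also covers centred linear forms (scalar or vector valued) and centred quadratic forms in $S(\eta)$, $\gamma(\eta)$ and $\gamma'(\eta)$, provided their coefficients have Hilbert--Schmidt norm at most $T^C$.
By duality, $\|H-I\|_{\mathrm{HS}}\le T^C$, and hence
\begin{equation}
 \|H^{-1}-I\|_{\mathrm{HS}}\le T^C. \label{eq:HS}
\end{equation}

At each centre, couple $\eta$ with a vector $\eta^\circ\sim k$ as follows.
For $j=1,\dots,d$ in turn, maximally couple the conditional law $Q(\eta_j\mid\eta_{<j})$ with $k$.
Let $\pi_j$ be the probability that the two values differ.
Then, independently with probability $\pi_j$, replace $\eta_j^\circ$ by a fresh draw from $k$.
We continue to write $\E_Q$ for expectation on this larger space.

\begin{lemma}[Cost of the coupling]
\label{lem:coupling}
For $F\in\{S,\gamma\}$, let $F^\circ=\E_Q[F(\eta^\circ)\mid x]$.
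Then $|F(\eta)-F^\circ|$ is moderate.
\end{lemma}

\begin{proof}
Let $z_j=k(\eta_j)/Q(\eta_j\mid\eta_{<j})$.
Then $q_j:=Q(\eta_j^\circ\ne\eta_j\mid x)\le(1-z_j)_++\pi_j$, and $\pi_j=\E_Q[(1-z_j)_+]$.
Since $\sqrt z\,e^{(1-z)_+^2/8}\le(1+z)/2$, successive conditioning gives
\[
 \E_Q\exp\Big(\tfrac18\sum_j(1-z_j)_+^2-\tfrac12\log(Q/k_v)\Big)\le1.
\]
So $\sum_jq_j^2$ is moderate.
Finally,
\[
 |F(\eta_j)-F_j^\circ|\le q_j\,(|F(\eta)|_\infty+C\log d)+\E_Q\big[|F(\eta_j^\circ)|\,1\{|F(\eta_j^\circ)|>C\log d\}\mid x\big].
\]
The sum over $j$ of the last term has a bounded exponential moment, because the $F(\eta_j^\circ)$ are independent with exponential tails.
\end{proof}

Given a test field $g$, define vectors in $\R^d$ by
\[
 \ba_i=\E_Q[S(\xi_i)\,\gamma(\eta^\circ)],\qquad \bc_i=\E_Q[g_i\,S(\eta^\circ)],\qquad i=1,\dots,d.
\]
The next lemma says that, when tested against $g$, each $f_i$ behaves like the linear form $\ba_i\cdot S(\eta^\circ)$.

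\begin{lemma}[Score identity]
\label{lem:identity}
For every test field with $B\le T^C$,
\[
 \Big|\sum_i\big\langle g_if_i-\ba_i\cdot\bc_i\big\rangle\Big|\le T^C\sqrt d.
\]
\end{lemma}

\begin{proof}
Along a branch, $\nabla_yL_{v(y)}=\zeta-Dv^\top S(\eta)$.
The $y$-divergence of $p(x)k(\xi)\sum_v\Theta e^{-\epsilon L_v}g$ integrates to zero, so
\begin{equation}
 \epsilon\,\big\langle g\cdot\zeta-S(\eta)\cdot Dv\,g\big\rangle=\langle\cD g\rangle+\E\sum_ve^{-\epsilon L_v}\,g\cdot\nabla\Theta. \label{eq:ibp}
\end{equation}
Call a term \emph{negligible} if it is at most $T^C\sqrt d$ in absolute value.
By Lemma~\ref{lem:overlap} and \eqref{eq:L2}, $\langle\cD g\rangle$ is negligible.

The gradient of $\Theta$ is supported on $\cH$.
It is a combination, with coefficients at most $T^C$, of $\nabla h$ and of
\[
 \nabla\log M=(1-\epsilon)\E_Q[\zeta]+\epsilon\,Dv^\top\E_Q[S(\eta)],\qquad \nabla Z=(1-\epsilon/2)\,\E_{\mu_y}[e^{-\epsilon L_{v_*}/2}\zeta],
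\]
where $v_*$ attains $Z(y)$.
By \eqref{eq:Dv}, both have the form $\E_{\mu_y}[\psi\zeta]$ with $\|\psi\|_{L^{2n}(\mu_y)}\le T^C$.
Here we use that $\|Q/\mu_y\|_{L^m(\mu_y)}\le1/M$ for $m\le T$, so that, by Cauchy--Schwarz, $Q/\mu_y$ times a moderate variable obeys this bound.
Lemma~\ref{lem:overlap} now shows that the last term of \eqref{eq:ibp} is negligible.
It also shows that $\langle g\cdot\zeta\rangle+\langle g\cdot f\rangle=-\langle g\cdot\nabla h\rangle$ is negligible.

Let primes denote an independent copy under $Q$.
By \eqref{eq:Dv},
\[
 \E_Q[S(\eta)\cdot Dv\,g]=\E_{Q\otimes Q}\big[(g\cdot\zeta')\;S(\eta)\cdot H^{-1}\gamma(\eta')\big].
\]
The second factor differs from $S^\circ(x)\cdot\gamma^\circ(x')$ by
\[
 S(\eta)\cdot(H^{-1}-I)\gamma(\eta')+(S(\eta)-S^\circ(x))\cdot\gamma(\eta')+S^\circ(x)\cdot(\gamma(\eta')-\gamma^\circ(x')).
\]
Given one copy, each term is a linear form in the other copy, or a conditional expectation of one.
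Its coefficient vector has moderate norm, by \eqref{eq:HS} and Lemma~\ref{lem:coupling}.
So the difference is moderate, and its contribution is negligible by Lemma~\ref{lem:overlap}.
Finally, $\zeta+S(\xi)$ depends only on $y$, and $\gamma(\eta^\circ)$ has mean zero.
Hence $\E_{Q\otimes Q}[(g\cdot\zeta')\,S^\circ(x)\cdot\gamma^\circ(x')]=-\sum_i\ba_i\cdot\bc_i$.
Substituting into \eqref{eq:ibp} proves the claim.
\end{proof}

In the rest of the proof, $\beta_i=\tanh(\sigma y_i)$.
For functions of $(x,y)$, we write $F\approx F'$ if $|F-F'|\le C\sigma^2d+R$, where $\|1_\cH R\|_{L^2(\PP)}\le T^C\sqrt d$.
By \eqref{eq:L2}, this implies $|\langle F\rangle-\langle F'\rangle|\le C\sigma^2d\,\langle1\rangle+T^C\sqrt d$.
For each type of noise we shall prove
\begin{equation}
 (c\sigma-C\sigma^2)\,d\,\langle1\rangle\le T^C\sqrt d. \label{eq:final}
\end{equation}
For small $\sigma_0$, this gives \eqref{eq:goal}, in view of \eqref{eq:T} and \eqref{eq:mass}.

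\subsubsection{Noise of type (S)}

Here $\hat f_i:=\ba_i\cdot S(\eta^\circ)$ is the orthogonal projection of $f_i$ onto the span of the variables $S(\eta_j^\circ)$.
Its law is symmetric, and $\ba_i\cdot\bc_i=\E_Q[g_i\hat f_i]$.
Lemma~\ref{lem:identity} with $g=f$ gives
\[
 \sum_i\big\langle(f_i-\hat f_i)^2\big\rangle\le T^C\sqrt d.
\]
Let $\Gamma$ be the odd function from Lemma~\ref{lem:gauss}.
Then $\E_Q[\Gamma(\hat f_i)]=0$, and
\[
 \Gamma(f_i)=\Gamma(\hat f_i)+\Gamma'(f_i)(f_i-\hat f_i)+O((f_i-\hat f_i)^2).
\]
Applying Lemma~\ref{lem:identity} again, with $g_i=\beta_i\Gamma'(f_i)$, we obtain $|\sum_i\langle\beta_i\Gamma(f_i)\rangle|\le T^C\sqrt d$.
On the other hand, Lemma~\ref{lem:sums} gives, with $b\ge c$,
\begin{align*}
 \sum_i\beta_i\Gamma(f_i)&=\sum_i\beta_i\Gamma(S(\xi_i))-\sum_i\beta_i\,\partial_iV\,\Gamma'(S(\xi_i))+O(|\nabla V|^2)\\
 &\approx\sigma bd\;\E\big[\xi_1\Gamma(S(\xi_1))-\Gamma'(S(\xi_1))\big].
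\end{align*}
The last expectation is a non-zero constant, so \eqref{eq:final} holds.

\subsubsection{Noise of type (L)}

Now $S=\sgn$ is discontinuous, so $f$ is not a test field.
We use instead
\[
 g_i=2w(\xi_i)-\beta_i|w(\xi_i)|,\qquad\text{for which}\qquad g_if_i=|g_i|-g_i\,\partial_iV.
\]
By Lemma~\ref{lem:sums}, $-g\cdot\nabla V\approx\sigma bd\,\E_k|w|$.
So Lemma~\ref{lem:identity} gives
\[
 \sum_i\big\langle\ba_i\cdot\bc_i-|g_i|\big\rangle\ge(c\sigma-C\sigma^2)\,d\,\langle1\rangle-T^C\sqrt d.
\]
Since $|\nabla V|^2\approx0$, inequality \eqref{eq:final} follows on summing the next lemma over $i$.
This completes the proof of Theorem~\ref{thm:main}.

\begin{lemma}[Inequality for one coordinate]
\label{lem:rows}
For a suitable absolute constant $\lambda$ and a suitable $\tau\ge T^{-C}$,
\[
 \big\langle\ba_i\cdot\bc_i-|g_i|\big\rangle\le C\big\langle(\partial_iV)^2\big\rangle+T^C/d\qquad\text{for every }i.
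\]
\end{lemma}

\begin{proof}
Fix $i$ and drop it from $\ba$, $\bc$ and $g$.
At a centre, let $j$ maximise $|\ba_j|$, and let $\pm$ be the sign of $\ba_j$.
Define
\[
 \ell=1-|\ba_j|,\quad m=Q(\sgn\xi_i\ne\pm\sgn\eta_j^\circ),\quad W=Q(|\xi_i|\le\tau),\quad \varrho=\inf_{|F|\le3}\E_Q|g-F(\eta_j^\circ)|.
\]
Since $\E_k|\gamma|=1$, we have $\ell=2\,\E_Q[|\gamma(\eta_j^\circ)|\,1\{\sgn\xi_i\ne\pm\sgn\eta_j^\circ\}]$.
Also $|\gamma(z)|\ge c\min\{1,|z|/\tau\}$.
Therefore
\begin{equation}
 m\lesssim\ell+\sqrt{\tau\ell}\lesssim\sqrt\ell,\qquad \varrho\lesssim m+W,\qquad \pi_j\le\ell, \label{eq:basic}
\end{equation}
where the last bound comes from the resampling step of the coupling.

\smallskip
\noindent\textit{Step 1: a bound at a single centre.}
We claim that
\begin{equation}
 \ba\cdot\bc-\E_Q|g|\le-c\ell+C\,1\{W\ge1/T\}+CT^4\tau\varrho^2\,1\{W<1/T,\ \ell<\tau\}+C/d. \label{eq:row}
\end{equation}
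By Bessel's inequality $|\ba|,|\bc|\lesssim1$, so we may assume $W<1/T$.

Let $\omega(z)=z\log(e+1/z)$.
Unit linear forms in $\gamma(\eta^\circ)$ or $S(\eta^\circ)$ have exponential tails.
So a random variable $F$ with $|F|\le6$ satisfies $|\E_Q[F\gamma(\eta^\circ)]|+|\E_Q[FS(\eta^\circ)]|\lesssim\omega(\E_Q|F|)$.
Subtracting a function of $\eta_j^\circ$ from $\sgn\xi_i$ or from $g$ changes only coordinate $j$ of $\ba$ or $\bc$.
Since $|\bc_j|\le\E_Q|g|$ and $\E_Q|g|\ge1/2$, it follows that
\[
 \ba\cdot\bc-\E_Q|g|\le-\ell/2+C\omega(m)\,\omega(\varrho),
\]
where $C$ does not depend on $\lambda$ or $\tau$.
There are now three cases.

If $\ell<\tau$, then $m\lesssim\sqrt{\tau\ell}$.
Using $\omega(z)\lesssim Tz+1/d$, the last term is at most $\ell/4+CT^4\tau\varrho^2+C/d$.

If $\tau\le\ell\le\ell_0$, then $m\lesssim\ell$.
The last term is at most $C\ell\,(\ell\log^2(e/\ell)+T^{-1}\log(T)\log(e/\tau))$.
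This is at most $\ell/4$ when $\ell_0$ is a small absolute constant and $T$ is large.

If $\ell>\ell_0$, let $\hat\ba=\E_Q[\sgn\xi_i\,\sgn\eta^\circ]$.
By Bessel's inequality, $|\ba-\hat\ba|\lesssim\lambda+\sqrt\tau$ and $|\bc-2\hat\ba|\lesssim\sqrt W$.
The odd and even parts of $\E_Q[\sgn\xi_i\mid\sgn\eta^\circ]$ have absolute values summing to at most $1$, so $|\hat\ba|^2\le1-|\E_Q[\sgn\xi_i]|$.
Also $\E_Q|g|\ge2-|\E_Q[\sgn\xi_i]|-3W$.
Hence
\[
 \ba\cdot\bc-\E_Q|g|\le-(1-|\hat\ba|^2)+C(\lambda+\sqrt\tau+\sqrt W).
\]
The theorem of \citet{fkn2002} states that a $\{\pm1\}$-valued function of independent uniform signs, at squared $L^2$ distance $z$ from a homogeneous linear form, agrees with a signed coordinate with probability $1-O(z)$.
The form $\hat\ba\cdot\sgn\eta^\circ$ is at squared distance $1-|\hat\ba|^2$ from $\sgn\xi_i$, and no further from its own sign.
Applying the theorem to that sign gives $1-|\hat\ba|_\infty\lesssim1-|\hat\ba|^2$.
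Thus $1-|\hat\ba|^2\ge c\ell-C(\lambda+\sqrt\tau)$.
Taking $\lambda$ small in terms of $\ell_0$ proves \eqref{eq:row}.

\smallskip
\noindent\textit{Step 2: moving along coordinate $i$.}
Call a centre \emph{regular} if $\Theta_0\ge1/2$ and $|\partial_iV|\le1$.
Since $|\zeta_i|\le2$, formula \eqref{eq:Dv} and the gradients computed in Lemma~\ref{lem:identity} show that $\partial_iv$, $\partial_i\log M$ and $\partial_i\Theta_0$ are bounded by $T^C$ wherever $|\partial_iV|\le2$.
They also show that $\partial_i\log Q$ is moderate.
By H\"older's inequality, $|\partial_iQ(A)|\le T^C(Q(A)+d^{-1})$ for every fixed set $A$ of values of $x$.
These bounds use only $\gamma'\ge c$ and $|\gamma(z)|\lesssim1+|z|$, so they hold with an exponent $C_1$ that does not depend on $\tau$.
Set
\[
 \tau'=T^{-C_1-5},\qquad \tau=(\tau')^2.
\]
From a regular centre, the branch continues to $y+se_i$ for all $|s|\le\tau'$.
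We mark quantities at the new centre by a subscript $s$.
Then $|v_s-v|\le T^{-5}$, and Gr\"onwall's inequality gives
\begin{equation}
 |Q_s(A)-Q(A)|\lesssim T^{-5}(Q(A)+d^{-1}). \label{eq:shift}
\end{equation}
The shift is injective, preserves Lebesgue measure in $y$, and changes $\nu\Theta M$ by a bounded factor.
Hence, for any non-negative function $F$ of the centre,
\begin{equation}
 \langle1_{\mathrm{reg}}F_s\rangle\lesssim\langle F\rangle. \label{eq:stationary}
\end{equation}

\smallskip
\noindent\textit{Step 3: the term involving $W$.}
At any centre, $|Q(\xi_i>0)-1/2|\le m$.
By \eqref{eq:shift}, a regular centre therefore has $W\le m_s+m_{-s}+CT^{-5}$ for $\tau<s\le\tau'$.
If $W\ge1/T$, then \eqref{eq:basic} gives $\ell_s+\ell_{-s}\ge cT^{-2}$ for all such $s$.
So, at regular centres,
\[
 1\{W\ge1/T\}\lesssim T^3\,W\avg_{|s|\le\tau'}\ell_s.
\]
Integrate this, and change variables to the shifted centre as in \eqref{eq:stationary}.
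Whenever the centre at offset $-s$ is regular, \eqref{eq:shift} gives $W_{-s}\le Q(|\xi_i-s|\le\tau)+CT^{-5}$.
The average of the right side over $|s|\le\tau'$ is at most $\tau/\tau'+CT^{-5}\lesssim T^{-5}$.
Thus
\begin{equation}
 \big\langle1_{\mathrm{reg}}1\{W\ge1/T\}\big\rangle\lesssim T^{-2}\langle\ell\rangle. \label{eq:W}
\end{equation}

\smallskip
\noindent\textit{Step 4: the term involving $\varrho$.}
Consider a regular centre with $W<1/T$ and $\ell<\tau$.
For $|s|\le\tau$, let $A_s=\{\xi_i+s>0\}$.
We claim that $A_s$ agrees with an event determined by $\eta_j^\circ$, up to probability $C(\sqrt{\ell_s}+\ell+d^{-1})$.

Apply \eqref{eq:basic} at the shifted centre, whose maximising index is $j_s$.
Under $Q_s$, the event $A_s$ agrees with an event determined by $x_{j_s}$, up to probability $m_s+2\ell_s\lesssim\sqrt{\ell_s}$.
By \eqref{eq:shift}, the same holds under $Q$ up to probability $C(\sqrt{\ell_s}+d^{-1})$.
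If $j_s=j$, the claim follows, because $Q(\eta_j\ne\eta_j^\circ)\le2\pi_j\le2\ell$.

Suppose that $j_s\ne j$.
For any index $l$, the number $\pi_l$ is the total variation distance between the law of $(x_1,\dots,x_l)$ and the law obtained by redrawing $x_l$ from $k(\cdot-v_l)$.
It therefore changes by $O(T^{-5})$ under the shift, and so $\pi_{j_s}\le\ell_s+CT^{-5}$ at the original centre.
Thus $A_s$ agrees with an event determined by $\eta_{j_s}^\circ$, up to probability $C(\sqrt{\ell_s}+T^{-5}+d^{-1})$.
It also agrees with $\{\pm\eta_j^\circ>0\}$ up to probability $W+m\lesssim1/T$.
These two events are independent, and the second has probability $1/2$, so they differ with probability $1/2$.
This forces $\ell_s\ge c$, and the claim holds trivially.

Up to an additive constant, $g$ is an integral of the indicators $1_{A_s}$ over $|s|\le\tau$, against a density bounded by $3/\tau$.
Hence $\varrho^2\lesssim\avg_{|s|\le\tau}\ell_s+\ell+d^{-2}$.
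By \eqref{eq:stationary},
\begin{equation}
 T^4\tau\big\langle1_{\mathrm{reg}}\,\varrho^2\,1\{W<1/T,\ \ell<\tau\}\big\rangle\lesssim T^{-6}\langle\ell\rangle+\langle1\rangle/d. \label{eq:rho}
\end{equation}

\smallskip
\noindent\textit{Step 5: conclusion.}
Use \eqref{eq:row} at regular centres, and the bound $\ba\cdot\bc-\E_Q|g|\le C-c\ell$ at the others.
Since $\Theta\le1/d$ when $\Theta_0<1/2$, the non-regular centres have total weight at most $\langle(\partial_iV)^2\rangle+T^C/d$.
For large $T$, the multiples of $\langle\ell\rangle$ in \eqref{eq:W} and \eqref{eq:rho} are absorbed by the term $-c\langle\ell\rangle$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mix}}
\label{app:mix}

We return to the original scale.

\smallskip
\noindent\textit{The noise is small.}
Theorem~\ref{thm:main} with $t=\log(2d/\bar\alpha)$ gives $\bar\alpha/2\le Ct(\sigma_*^2d)^{-c}$.
Next let $A=-\E\log\alpha$, and suppose it is finite.
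By data processing, $\mathrm{KL}(\mathrm{Law}(Y)\|p)\le A$, so Talagrand's inequality gives $\E|X-Y|^2\lesssim d+A$.
By Jensen's inequality, $J(\phi)\le\log(C(d+A))-A$, and so $A\lesssim\log d+\max\{0,-J(\phi)\}$.
Markov's inequality gives $\PP(\log\alpha\ge-t)\ge1/2$ for $t=2A+\log d$, and Theorem~\ref{thm:main} applies again.
Together, these bounds give
\begin{equation}
 \sigma_*^2\le C\Lambda^C/d. \label{eq:sigma}
\end{equation}

\smallskip
\noindent\textit{Small noise implies a slow function.}
Split $\R$ into five intervals, each of probability $1/5$ under the law of $X_1$.
One of them contains $\phi_1(X)$ with probability at most $1/5$.
Let $\Psi$ be the function supported on this interval that is a tent of height $1$ in the quantile scale.
The density of $X_1$ is log-concave with variance at least $1/\kappa$, and is thus bounded by $C$, so $\Psi$ is $C$-Lipschitz.
Let
\[
 F(x)=\max\{\Psi(x_1),\Psi(\phi_1(x))\}.
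\]
Then $p(F=0)\ge3/5$ and $p(F\ge1/2)\ge1/10$.
Moreover,
\[
 |F(x)-F(y)|\lesssim|y_1-\phi_1(x)|+|x_1-\phi_1(y)|.
\]
By detailed balance, the two terms contribute equally to $\mathcal{E}(F)$.
Hence $\Gap\lesssim\mathcal{E}(F)\lesssim\min\{\sigma_*^2,\bar\alpha\}$.
With \eqref{eq:sigma} and $\Lambda\le\bar\alpha^{-1}\log d$, this proves both bounds on the gap.

For a stationary reversible chain, $\E(F(x_n)-F(x_0))^2\le2n\mathcal{E}(F)$.
If the chain instead starts from $p$ conditioned on $\{F\ge1/2\}$, then $\PP(F(x_n)=0)\le80n\mathcal{E}(F)$.
This is at most $1/10$ for $n\le c/\sigma_*^2$, which completes part 1.

\smallskip
\noindent\textit{The random walk.}
Let $\phi(x)=x$ and $\sigma=d^{-1/2}$.
By symmetry, with probability at least $1/4$ we have both $\xi\cdot\nabla U(x)\le0$ and $|\xi|^2\le2\E|\xi|^2$.
On this event $U(y)-U(x)\le C$, so the acceptance probability is at least $c$ at every $x$.
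Also $\E|U(Y)-U(X)|\le C$ and $\E\log(|\xi|^2/d)\ge\E\log\xi_1^2$, so $J(\phi)\ge-C$.

Since $k$ has finite Fisher information, the proposals from $x$ and $x'$ are at total variation distance at most $C|x-x'|/\sigma$.
If $U(x)\le U(x')$, then $\alpha(x',y)\ge\alpha(x,y)$ for all $y$.
So the transition laws from $x$ and $x'$ overlap by at least $c$ whenever $|x-x'|\le c\sigma$.
For a reversible chain on a $1$-strongly log-concave target, overlap $o$ at all distances up to $r\le1$ implies $\Gap\ge c\,o^2r^2$ \citep{andrieu2024}.
This proves part 3. \qed

\subsection{Proof of Proposition~\ref{prop:code}}
\label{app:code}

Let $p$ be the law of $W+\sigma\xi$, where $W\sim\mathcal{N}(0,I/2)$.
This lies in $\mathcal{P}_2(\R^d)$ when $\sigma^2\le\frac12\inf\rho''$.
Let $q_w$ be the density of $w+\sigma\xi$, and let $\iota(w,x)=\log(q_w(x)/p(x))$.
Then $\iota(W,W+\sigma\xi)$ is a sum of $d$ i.i.d.\ terms with positive mean and finite variance.
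So it lies in some interval $[R,R+1]$, with $R\ge cd$, with probability at least $c/\sqrt d$.

Draw $N=\lfloor e^R/2\rfloor$ independent copies $w_1,\dots,w_N$ of $W$.
Let $A_l$ be the set of $x$ for which $l$ is the only index with $\iota(w_l,x)\in[R,R+1]$.
Set $\phi=w_l$ on $A_l$, and $\phi=0$ elsewhere.
For fixed $x$, Markov's inequality gives $\PP(\iota(W,x)\ge R)\le e^{-R}$, so $\E[q_{w_l}(A_l)]\ge c/\sqrt d$.
We have $\alpha\ge1/e$ on $A_l\times A_l$, and $p(A_l)\ge e^{-R-1}q_{w_l}(A_l)$.
Hence $\E[\bar\alpha]\ge Ne^{-R-2}\,\E[q_{w_1}(A_1)^2]\ge c/d$, and some realisation attains this bound. \qed

\subsection{Auxiliary Lemmas}
\label{app:aux}

We use the notation of Appendix~\ref{app:main}.
The first lemma is the source of the factor $\sqrt d$, and it requires no regularity of $u$.

\begin{lemma}[Overlap bound]
\label{lem:overlap}
Let $g=g(x,y)$ be a test field.
Let $x'$ be a conditionally independent copy of $x$ given $y$, and let $\zeta'=\zeta(x',y)$.
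Then $\|\cD g\|_{L^2}\lesssim B\sqrt d$ and, for any function $\psi(x,x',y)$,
\[
 \E\big[1_\cH\,|\psi|\,(|g\cdot\zeta'|+|g\cdot\nabla h|)\big]\lesssim Bt\sqrt d\,\|\psi\|_{L^n}.
\]
\end{lemma}

\begin{proof}
For type (L), first replace $\rho(z)$ by $\sqrt{z^2+s}$.
The estimates below involve $S'$ only through $\E_k[S']=\E_k[S^2]\le1$, because $|g|_\infty\le3$.
The bound on $\cD g$, and the bound for $\psi=1$, then pass to the limit $s\to0$ by Fatou's lemma.

Integrating by parts twice gives $\E(\cD g)^2=\E[\mathrm{tr}((D_yg)^2)+\sum_ig_i^2S'(\xi_i)]\lesssim B^2d$.
Let $\E'$ denote expectation over $x'$, and set
\[
 O=g\cdot f(x',y),\qquad \bar O=\E'[O]=-g\cdot\nabla h,\qquad\text{so that}\qquad g\cdot\zeta'=\bar O-O.
\]
By \eqref{eq:V}, $\E|g\cdot\nabla_yO|\lesssim Bd$.
Let $F(z)=\tanh(z/\sqrt d)$, so that $zF(z)\ge|z|-\sqrt d$.

Let $\varphi(h)=\min\{8t,(h+4t)_+\}$.
Integrating the $y$-divergence of $p(x)k(\xi)\varphi(h)F(\bar O)g$ gives
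\[
 \E[1_\cH F(\bar O)\bar O]=\E[\varphi(h)F(\bar O)\cD g]+\E[\varphi(h)F'(\bar O)\,g\cdot\nabla_y\bar O].
\]
Here $g\cdot\nabla_y\bar O=\E'[g\cdot\nabla_yO]-\E'[(O-\bar O)^2]\le\E'|g\cdot\nabla_yO|$.
Since $0\le\varphi F'\le8t/\sqrt d$, we obtain $\E[1_\cH|\bar O|]\lesssim Bt\sqrt d$.

Next, integrating the $y$-divergence of $p(x)k(\xi)\mu_y(x')F(O)g$ gives
\[
 \E[F(O)(O-\bar O)]=\E[F(O)\cD g]+\E[F'(O)\,g\cdot\nabla_yO]\lesssim B\sqrt d.
\]
The conditional covariance $\E'[F(O)(O-\bar O)]$ is non-negative, because $F$ is increasing.
It is also at least $\E'|O|-\sqrt d-|\bar O|$.
Restricting to $\cH$ gives $\E[1_\cH|O|]\lesssim Bt\sqrt d$, which proves the lemma for $\psi=1$.

For general $\psi$, the part of $\psi$ on which $|\psi|>e^2\|\psi\|_{L^n}$ has $L^2$ norm at most $\|\psi\|_{L^n}/d$.
Since $\|O\|_{L^2}\lesssim d$, the Cauchy--Schwarz inequality handles that part, and the case $\psi=1$ handles the rest.
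\end{proof}

\begin{lemma}[Sums over coordinates]
\label{lem:sums}
Let $b=d^{-1}\sum_i\E_p[\tanh'(\sigma y_i)]$.
Then $b\ge c$ and $|\nabla V|^2\approx0$.
If $F:\R\to\R$ is measurable with $|F|\le C$, then
\[
 \sum_i\beta_i\,\partial_iV\,F(\xi_i)\approx\sigma bd\,\E[F(\xi_1)].
\]
If also $\E[F(\xi_1)]=0$, then $\sum_i\partial_iV\,F(\xi_i)\approx0$ and $\sum_i\beta_iF(\xi_i)\approx\sigma bd\,\E[\xi_1F(\xi_1)]$.
\end{lemma}

\begin{proof}
Under $p$, each $\sigma y_i$ has second moment at most $1$, so $b\ge c$.
Since $\sigma^2|\xi|^2\approx0$, \eqref{eq:V} gives $|\nabla V|^2\approx0$.

By \eqref{eq:V}, evaluating $\partial_iV$ or $\beta_i\partial_iV$ at $u=u(x)$ instead of $y$ changes the sums by $O(\sigma^2(d+|\xi|^2))$.
In the last sum, use $\beta_i=\tanh(\sigma u_i)+\sigma\tanh'(\sigma u_i)\xi_i+O(\sigma^2\xi_i^2)$.
Given $x$, the summands are now independent.
So each function of $\xi_i$ may be replaced by its mean, at a cost $O(\sqrt d)$ in $L^2$.
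Then return from $u$ to $y$ in the same way.

It remains to show that $\sum_i\beta_i\partial_iV$ and $\sigma\sum_i\tanh'(\sigma y_i)$ are both $\approx\sigma bd$.
Under $p$, both have mean $\sigma bd$, by integration by parts.
By the moment inequality, their deviations $R$ from this mean satisfy $\|R\|_{L^m(p)}\lesssim m^2\sqrt d$.
Since $\nu\le e^{4t}p$ on $\cH$, we have $\|1_\cH R\|_{L^2(\nu)}\le e^2\|R\|_{L^{2t}(p)}\lesssim t^2\sqrt d$.
\end{proof}

The last lemma is the only place where we use that a noise of type (S) is not Gaussian.

\begin{lemma}[A characterisation of the Gaussian]
\label{lem:gauss}
If $k$ is of type (S), then some odd $\Gamma\in C_c^\infty(\R)$ has $\E[\xi_1\Gamma(S(\xi_1))]\ne\E[\Gamma'(S(\xi_1))]$.
\end{lemma}

\begin{proof}
Suppose not.
Both sides vanish for even $\Gamma$, so by approximation they agree for all $\Gamma\in C_c^1(\R)$.
Since $S$ is a $C^1$ diffeomorphism, $\int zF\,k=\int F'\,k/S'$ for all $F\in C_c^1(\R)$.
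Thus $r=k/S'>0$ is continuously differentiable, and
\[
 r'=-zk,\qquad k'=-Sk,\qquad S'=k/r,\qquad S(0)=0.
\]
With $s=S'(0)$, the functions $S=sz$, $k=k(0)e^{-sz^2/2}$ and $r=k/s$ solve this system with the same initial values.
By uniqueness $k$ is Gaussian, a contradiction.
\end{proof}

\end{document}
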